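# Lower Bounds for the Number of SQP Iterations in the Control of a Phase Field Equation with a Thin Interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many SQP steps are needed to move a phase boundary of thickness $\varepsilon$ over a distance $N\varepsilon$. For an explicit family of distributed control problems, we prove the lower bound $c\,(N/\log M+\sqrt N)$, where $M$ is the largest modulus of the phase iterates. The quadratic models and the step lengths in $(0,1]$ are arbitrary. With bounded controls, the result needs no hypothesis on the iterates if conductivity and latent heat are at most $\varepsilon^2$. For coefficients up to order one we assume a mild $L^6$ bound, which descent for an $L^2$ penalty function guarantees, and obtain $cN/|\log\varepsilon|$ steps. If the temperature is restricted instead of the control, the first bound still holds, and its order is attained by steps that are feasible for the subproblems.

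**Key words** Sequential quadratic programming, phase field equation, sharp interface limit, iteration complexity, comparison principle.

**AMS subject classifications** 49M37, 49M15, 35B25

## 1 Introduction

We consider Caginalp's phase field system [3] in a scaling that produces interfaces of thickness $\varepsilon$:

$$u_t+\tfrac{\ell}{2}\varphi_t=\kappa\Delta u+f, \tag{1.1}$$

$$\varepsilon\varphi_t=\varepsilon\Delta\varphi+\varepsilon^{-1}(\varphi-\varphi^3)+2u \tag{1.2}$$

in $Q=\Omega\times(0,1)$, with

$$\partial_nu=\partial_n\varphi=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0,\quad \varphi(0)=\varphi_0. \tag{1.3}$$

Here $u$ is the temperature, and $\varphi$ is close to $1$ in the liquid and to $-1$ in the solid. The heat source $f$ takes values in a closed interval $F$. It is chosen to minimize

$$J(v)=\tfrac\alpha2\|u-u_d\|_2^2+\tfrac\beta2\|\varphi-\varphi_d\|_2^2+\tfrac\gamma2\|f\|_2^2,\qquad v=(u,\varphi,f). \tag{1.4}$$

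Heinkenschloss and Tröltzsch [8] proved local quadratic convergence of the Lagrange–SQP–Newton method for this problem, with fixed coefficients. The method replaces (1.2) by its linearization, so no nonlinear equation is ever solved. The local theory has since been extended to weaker second order conditions and to quasilinear equations [14, 9]. Casas and Mateos [5] analyze a variant that does solve the state equation, and they report that it can be more efficient for evolution problems.

We ask whether the fast convergence in [8] can be made uniform in $\varepsilon$, perhaps by another Hessian approximation or by damping. We give a feasible starting point whose interface has to be moved by a distance $\delta=N\varepsilon$. Suppose that $K$ steps reduce the error in $\varphi$ by a fixed factor, and that $|\varphi_k|\le M$ throughout, where $M\ge2$. We show that

$$K\ \ge\ c\Big(\frac{N}{\log M}+\sqrt N\Big) \tag{1.5}$$

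in each of the following cases:

- **(C1)** $F=[-1,1]$ and $\kappa\le\varepsilon^2$. Nothing is assumed about the iterates.
- **(C2)** $F=[-1,1]$ and $\|\varphi_k\|_6\le\varepsilon^{-1/7}$ for all $k$.
- **(C3)** $F=\mathbb R$ and $-\varepsilon^{-10}\le2\varepsilon u_k\le\frac13$ for all $k$.

Case (C1) includes the undamped method of [8]. Case (C2) allows the usual sharp interface scaling $\ell=\kappa=1$ and includes line searches with an $L^2$ penalty function. In this case we even obtain $K\ge cN/|\log\varepsilon|$. In (C3) the temperature stays a little below the value $2\varepsilon u=2/(3\sqrt3)$ at which the solid phase ceases to exist. The targets can be chosen so that the optimal control is unique, lies within $O(\delta)$ of the starting control in $L^\infty$, and satisfies the second order condition of [8] with a constant independent of $\varepsilon$.

In case (C3) the bound (1.5) has the exact order for every $M$. Bounded iterates need order $N$ steps, and exponentially large overshoots lower this to order $\sqrt N$, but no further. The steps in our matching construction are feasible for the quadratic subproblems. We do not claim that they are minimizers, and we do not know whether (1.5) is sharp for bounded controls.

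We know of no earlier lower bound of this kind for SQP methods. The closest results concern other algorithms. Dondl, Onwunta, Striet and Wojtowytsch [7] prove that convex–concave splitting moves Allen–Cahn interfaces slowly. Their general bound rests on energy decrease. Papadopoulos and Hintermüller [13] prove that active set methods for discrete obstacle problems release one mesh layer at a time. Difficulties of Newton's method with translating diffuse interfaces are described in [6]. The principle that a step advances only a bounded distance along a chain is classical in complexity theory [11], and it is applied to Gauss–Newton methods in [15].

Three features distinguish the present setting. Every step solves a linear system on all of $Q$, no energy need decrease, and the iterates may be exponentially large. The proof of (1.5) therefore combines two estimates: a step advances the interface by at most $C\varepsilon\log M$, and a successful run has $\log M\le C(K+|\log\varepsilon|)$.

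Section 2 constructs the test problem and Section 3 defines the class of methods. The two estimates are proved in Sections 4 and 5 and combined in Section 6. Section 7 establishes sharpness. An estimate for the temperature is deferred to the appendix.

The following assumptions are always in force.

**(A1)** $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded smooth domain with $\Omega\cap\{|x_1|<1\}=(-1,1)\times\Sigma$ and $|\Sigma|=1$.

**(A2)** $0<\ell\le\kappa\le1$.

**(A3)** $0<\varepsilon\le\varepsilon_0$ and $\varepsilon|\log\varepsilon|^2\le\delta\le\delta_0$, where $\varepsilon_0$ and $\delta_0\le\frac14$ are small constants depending on $\Omega$.

We put $N=\delta/\varepsilon$ and write $\|\cdot\|_p$ for the norm of $L^p(Q)$. The constants $c,C>0$ depend only on $\Omega$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\varepsilon\to0$. We use the abbreviations

$$P=\varepsilon^2(\partial_t-\Delta),\qquad w=2\varepsilon u,\qquad E(\varphi)=P\varphi-\varphi+\varphi^3.$$

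Then (1.2) reads $E(\varphi)=w$.

## 2 The Test Problem

Let $q(y)=-\tanh(y/\sqrt2)$, so that $q'=-(1-q^2)/\sqrt2$ and $q''=q^3-q$. Fix a smooth, odd, nondecreasing function $\vartheta$ with $|\vartheta|\le1$ and $\vartheta(s)=s$ for $|s|\le\frac12$, which is constant for $s\ge\frac34$. Set

$$\varphi_0=q(\vartheta(x_1)/\varepsilon),\qquad u_0=E(\varphi_0)/(2\varepsilon),\qquad f_0=-\kappa\Delta u_0 .$$

Then $v_0=(u_0,\varphi_0,f_0)$ is a stationary solution of (1.1)–(1.3), and $u_0,f_0=O(e^{-c/\varepsilon})$. It supplies both the initial data and the starting point of the iteration. The desired motion of the interface is described by

$$\varphi^\delta(x,t)=\operatorname{sign}(\delta t-x_1),\qquad \|\varphi_0-\varphi^\delta\|_2^2=2\delta+O(\varepsilon).$$

We first show that a small control nearly produces this motion. The ansatz is the usual inner expansion, cf. [4].

**Lemma 2.1** *There is a smooth solution $\bar v$ of (1.1)–(1.3) with*

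$$\|\bar u\|_\infty+\|\bar f\|_\infty\le C\delta,\qquad \|\bar\varphi-\varphi^\delta\|_2^2\le\tfrac{\delta}{25}+C\varepsilon,\qquad \|\bar\varphi-\varphi_0\|_2^2\le2\delta+C\varepsilon .$$

**Proof:** Fix a smooth function $\xi\ge0$ that vanishes near $0$ and satisfies $0\le t-\xi(t)\le\frac1{100}$. Put

$$X=\delta\xi,\qquad a=X'/(3\sqrt2),\qquad y=(\vartheta(x_1)-X(t))/\varepsilon .$$

The operator $L=-\partial_y^2+3q^2-1$ on $L^2(\mathbb R)$ has kernel $\mathbb Rq'$ and essential spectrum $[2,\infty)$. Let

$$U(y)=\tfrac{3\ell}{\kappa}\big(\log\cosh(y/\sqrt2)-c_0\big),$$

where $c_0$ is determined by $\int Uq'\,dy=0$. The function $2U-LU=U''+3(1-q^2)U$ decays exponentially and is orthogonal to $q'$. Hence $L\chi_1=2U$ has a solution for which $\chi_1-U$ and its derivatives decay exponentially. The bounds are uniform because $\ell\le\kappa$. The function $\chi_2=-\frac32(q+yq')$ solves $L\chi_2=-3q$.

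With $\chi=a\chi_1(y)+a^2\chi_2(y)$ we set

$$\bar\varphi=q(y)+\varepsilon a+\varepsilon^2\chi,\qquad \bar u=E(\bar\varphi)/(2\varepsilon),$$

and we define $\bar f$ by (1.1). These functions depend only on $(x_1,t)$ and have zero spatial gradient for $|x_1|\ge\frac34$. They agree with $v_0$ for small $t$. Thus (1.3) holds.

For $|x_1|\le\frac12$, expansion of the cubic gives $\bar u=a+\varepsilon aU(y)+\frac12\varepsilon^2\Gamma(y,t)$, where

$$\Gamma=a'+\varepsilon\chi_t-X'\chi_y+q\chi(6a+3\varepsilon\chi)+(a+\varepsilon\chi)^3 .$$

Since $|y|\le2/\varepsilon$, we have $|\Gamma_y|+|\Gamma_{yy}|\le C\delta$ and $|\Gamma|+|\Gamma_t|\le C\delta/\varepsilon$. Hence $\bar u$ and $\bar u_t$ are $O(\delta)$. Both $\kappa\Delta\bar u$ and $\frac\ell2\bar\varphi_t$ equal $\frac{3\ell a}{2\varepsilon}(1-q^2)+O(\delta)$, so $\bar f=O(\delta)$.

For $|x_1|\ge\frac12$ we have $|y|\ge1/(4\varepsilon)$. Up to terms that are exponentially small with their derivatives, $\bar\varphi=\pm1+\varepsilon b$ with $\|b\|_{C^4}\le C\delta$. The same bounds follow.

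Finally, $\bar\varphi$ is bounded and $\|\bar\varphi-\operatorname{sign}(X-x_1)\|_1\le C\varepsilon$. This gives the two $L^2$ estimates. □

We take $\delta_0$ so small that $|\bar f|\le1$. All lower bounds will concern the modest goal

$$\|\varphi-\varphi^\delta\|_2^2\le\delta . \tag{2.1}$$

The next lemma relates this goal to two control problems.

**Lemma 2.2** *Let $F\supset[-1,1]$.*

*(a) Let $u_d=0$, $\varphi_d=\varphi^\delta$ and $\alpha=\beta=\gamma=1$. Then $J(v_0)=\delta+O(\varepsilon)$, the optimal value is at most $\delta/10$, and $J(v)\le\delta/2$ implies (2.1).*

*(b) For all $\alpha,\beta,\gamma>0$ there are targets $u_d,\varphi_d\in L^\infty(Q)$, not necessarily bounded uniformly in $\varepsilon$, for which the problem has a unique global solution $v_*$, and $\|f_*-f_0\|_\infty\le C\delta$. The Hessian of the Lagrangian at $v_*$ is the form $\alpha\|u\|_2^2+\beta\|\varphi\|_2^2+\gamma\|f\|_2^2$. Moreover, $\|\varphi-\varphi_*\|_2\le\frac12\|\varphi_0-\varphi_*\|_2$ implies (2.1).*

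**Proof:** Part (a) follows from $J(\bar v)\le\delta/50+C\delta^2+C\varepsilon$.

For (b) we use that, for fixed $\varepsilon$, the state depends continuously on $f\in L^2(Q)$, see [8, Section 2]. We can therefore choose $f_*\in C_c^\infty(Q)$ with $\|f_*\|_\infty\le\|\bar f\|_\infty$ whose state satisfies $\|\varphi_*-\bar\varphi\|_2\le\varepsilon$. Put $p_*=-\gamma f_*$ and define the targets by

$$\alpha(u_*-u_d)=-\partial_tp_*-\kappa\Delta p_*,\qquad \beta(\varphi_*-\varphi_d)=-\tfrac\ell2\partial_tp_* .$$

Integration by parts gives $J'(v_*)(v-v_*)=0$ for every $v$ that satisfies (1.1). For such $v$,

$$J(v)=J(v_*)+\tfrac12J''[v-v_*,v-v_*]. \tag{2.2}$$

So $v_*$ is the unique solution. The multipliers of (1.1) and (1.2) are $p_*$ and $0$, and therefore the Hessian of the Lagrangian is $J''$. The last assertion follows from Lemma 2.1 and $\frac12\sqrt2+\frac15<1$. □

## 3 SQP Sequences

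The linearization of $E$ at $z$, evaluated at $\varphi$, is

$$W(z,\varphi)=P\varphi+(3z^2-1)\varphi-2z^3=E(\varphi)-(\varphi-z)^2(2z+\varphi). \tag{3.1}$$

**Definition 3.1** An *SQP sequence* $v_0,\dots,v_K$ starts at the point $v_0$ of Section 2 and obeys

$$v_{k+1}=v_k+\sigma_k(\hat v_k-v_k),\qquad 0<\sigma_k\le1.$$

Here $\hat v_k\in W^{2,1}_6\times W^{2,1}_6\times L^6$ is any triple that satisfies (1.1), (1.3), $\hat f_k\in F$ and $W(\varphi_k,\hat\varphi_k)=\hat w_k$. The sequence is *successful* if $\varphi_K$ satisfies (2.1). We write $M=\max\{2,\max_k\|\varphi_k\|_\infty\}$.

Thus $\hat v_k$ is an arbitrary feasible point of the subproblem (4.1)–(4.6) in [8]. Its regularity is automatic if $F$ is bounded. The method of [8] takes $\sigma_k=1$ and minimizes a particular quadratic model.

Let $r_k=E(\varphi_k)-w_k$ be the residual. Then $r_0=0$. Since $W$ is affine in its second argument,

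$$W(\varphi_k,\varphi_{k+1})=w_{k+1}+(1-\sigma_k)r_k, \tag{3.2}$$

$$r_{k+1}=(1-\sigma_k)r_k+(\varphi_{k+1}-\varphi_k)^2(2\varphi_k+\varphi_{k+1}). \tag{3.3}$$

The function $\zeta_k=\sigma_k\hat\varphi_k=\varphi_{k+1}-(1-\sigma_k)\varphi_k$ solves

$$P\zeta_k+(3\varphi_k^2-1)\zeta_k=2\sigma_k\varphi_k^3+w_{k+1}-(1-\sigma_k)w_k,\qquad \zeta_k(0)=\sigma_k\varphi_0. \tag{3.4}$$

Latent heat couples distant parts of $\Omega$. To measure this effect, let

$$\varphi^\sharp(x)=\sup_{(x',t')\in Q}|\varphi(x',t')|\,e^{-|x-x'|/\varepsilon}.$$

**Lemma 3.2** *If $F=[-1,1]$, then $\|u_k\|_p\le C(1+\|\varphi_k\|_p)$ for $p=2,3,6$. If (C1) or (C2) holds and $K\le1/\varepsilon$, then*

$$|w_k|\le\nu+\mu\varphi_k^\sharp,\qquad\text{where }\ \nu=C\varepsilon^{1/42},\quad \mu=C\varepsilon\log(M/\varepsilon).$$

**Proof:** See the appendix. □

In Sections 4 and 5 we consider an SQP sequence with $1\le K\le1/\varepsilon$ that satisfies one of (C1)–(C3).

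## 4 The Size of the Iterates

Put $R=\max\{1,\max_k\|\varphi_k\|_2\}$ and $l_k=\varphi_k+w_k$. In all three cases,

$$\|l_k\|_p\le C(\varepsilon^{-10}+\|\varphi_k\|_p),\qquad p=2,3. \tag{4.1}$$

**Lemma 4.1** *We have $M\le C\varepsilon^{-13}R$.*

**Proof:** Equation (3.4) can be written as

$$P\zeta_k+3\varphi_k^2\zeta_k=2\sigma_k\varphi_k^3+l_{k+1}-(1-\sigma_k)l_k .$$

Let $m_k=\max\{1,\|\varphi_k\|_\infty\}$, and let $Z\ge0$ solve $PZ=|l_k|+|l_{k+1}|$ with homogeneous initial and Neumann data. The comparison principle gives $|\zeta_k|\le\sigma_km_k+Z$, and so $m_{k+1}\le m_k+\|Z\|_\infty$. Since $3>(n+2)/2$,

$$\|Z\|_\infty\le C\varepsilon^{-2}(\|l_k\|_3+\|l_{k+1}\|_3)\le C\varepsilon^{-2}(\varepsilon^{-10}+M^{1/3}R^{2/3}).$$

Summation over $k$ gives $M\le C\varepsilon^{-13}+C\varepsilon^{-3}M^{1/3}R^{2/3}$. Young's inequality completes the proof. □

For a scalar cubic, a Newton step multiplies a large iterate by about $\frac23$. The next lemma shows that diffusion cannot make the return from large values faster than geometric.

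**Lemma 4.2** *If the sequence is successful, then $\log M\le C(K+|\log\varepsilon|)$.*

**Proof:** Let $A_k=P\varphi_k-l_k$, $z_k=3\hat\varphi_k-2\varphi_k$ and $\hat l_k=\hat\varphi_k+\hat w_k$. The linearized equation says that $P\hat\varphi_k-\hat l_k=-\varphi_k^2z_k$. Consequently,

$$A_{k+1}=(1-\sigma_k)A_k-\sigma_k\varphi_k^2z_k,\qquad Pz_k+3\varphi_k^2z_k=3\hat l_k-2l_k-2A_k, \tag{4.2}$$

and $z_k(0)=\varphi_0$. We test the second equation with approximations of $\operatorname{sign}z_k$, as in the $L^1$ theory of [2]. This yields

$$3\|\varphi_k^2z_k\|_1\le\varepsilon^2|\Omega|+\|3\hat l_k-2l_k\|_1+2\|A_k\|_1 .$$

Now $\sigma_k(3\hat l_k-2l_k)=3l_{k+1}-(3-\sigma_k)l_k$. Hence (4.1) and (4.2) imply

$$\|A_{k+1}\|_1\le(1-\sigma_k/3)\|A_k\|_1+C\varepsilon^{-10}R .$$

Since $A_0=-\varphi_0^3$, we obtain $\|A_k\|_1\le C\varepsilon^{-11}R$ for all $k$. By (4.2), the same bound holds for

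$$D_k=\sigma_k\varphi_k^2z_k=\varphi_k^2\big(3\varphi_{k+1}-(3-\sigma_k)\varphi_k\big).$$

Wherever $|\varphi_k|>3|\varphi_{k+1}|$, we have $|D_k|\ge|\varphi_k|^3$. Thus $|\varphi_k|\le3|\varphi_{k+1}|+|D_k|^{1/3}$ everywhere, and

$$\|\varphi_k\|_2\le3\|\varphi_{k+1}\|_2+C(\varepsilon^{-11}R)^{1/3}.$$

Success gives $\|\varphi_K\|_2\le C$. Backward induction leads to $R\le C3^K(\varepsilon^{-11}R)^{1/3}$. The assertion now follows from Lemma 4.1. □

## 5 The Advance of the Interface

Let $Q_d=\{(x,t)\in Q: x_1>d\}$ and $h=2\varepsilon\log(200M)$. We call $v_k$ *solid on $Q_d$* if

$$\varphi_k\le-\tfrac23\quad\text{and}\quad r_k\le0\qquad\text{on }Q_d .$$

For $4\varepsilon\le d\le1-h$ we use the barrier

$$B_d(x)=\frac{\cosh\big((1-x_1)_+/(2\varepsilon)\big)}{\cosh\big((1-d)/(2\varepsilon)\big)} .$$

It satisfies the Neumann condition on $\partial\Omega\cap\{x_1>d\}$, and $\varepsilon^2\Delta B_d\le B_d/4$. We have $B_d\ge1$ for $x_1\le d$ and $MB_d\le\frac1{100}$ on $Q_{d+h}$. If $v_k$ is solid on $Q_d$, then on this set

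$$3\varphi_k^2-1\ge\tfrac13,\qquad (P+3\varphi_k^2-1)B_d\ge\tfrac1{12}B_d . \tag{5.1}$$

The following proof uses a local form of the fact, familiar from quasilinearization [1], that Newton residuals have one sign where the nonlinearity is convex.

**Lemma 5.1** *Let $4\varepsilon\le d\le1-h$. If $v_k$ is solid on $Q_d$ and $w_{k+1}\le\frac13$ on $Q_d$, then $v_{k+1}$ is solid on $Q_{d+h}$.*

**Proof:** By (3.2), $W(\varphi_k,\varphi_{k+1})\le\frac13$ on $Q_d$. By (3.1) and (5.1),

$$W(\varphi_k,-0.7+2MB_d)\ge W(\varphi_k,-0.7)\ge E(-0.7)=0.357 .$$

The inequality $\varphi_{k+1}\le-0.7+2MB_d$ holds for $x_1=d$. It also holds for $t=0$, $x_1>d$, because $d\ge4\varepsilon$. By comparison it holds on $Q_d$. Hence $\varphi_{k+1}\le-0.68$ on $Q_{d+h}$, and (3.3) gives $r_{k+1}\le0$ there. □

**Lemma 5.2** *There is $c_1>0$ such that $v_K$ is solid on $Q_{\delta/10}$ whenever $K\le c_1N/\log M$.*

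**Proof:** Put $d_k=4\varepsilon+2kh$. For small $c_1$ we have $d_K\le\delta/10$. The point $v_0$ is solid on $Q_{d_0}$.

If $w_k\le\frac13$ for all $k$, the assertion follows from Lemma 5.1. This covers (C3). By Lemma 3.2 it also covers (C1) and (C2) when $M\le\varepsilon^{-1/2}$.

In the remaining case, $\mu\le C\varepsilon\log M$. We may thus assume that $\nu\le\frac1{200}$ and $K\mu\le\frac1{200}$. We show by induction that

$$v_k\text{ is solid},\qquad|\varphi_k|\le k+2,\qquad|w_k|\le\tfrac1{10}\qquad\text{on }Q_{d_k}. \tag{5.2}$$

This is true for $k=0$. Suppose it holds for some $k<K$, and set

$$B=B_{d_k},\qquad\rho=K+MB,\qquad Y=\sup_Q|\varphi_{k+1}|/\rho .$$

Since $\rho(x')\le\rho(x)e^{|x-x'|/\varepsilon}$, Lemma 3.2 gives $|w_{k+1}|\le\nu+\mu Y\rho$.

For $\frac23\le|z|\le k+2$ we have $2|z|^3\le(k+2)(3z^2-1)$. Moreover, $(P+3\varphi_k^2-1)\rho\ge\rho/12$ on $Q_{d_k}$ by (5.1). Since $|\zeta_k|\le2M$, comparison in (3.4) yields

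$$|\zeta_k|\le\sigma_k(k+2)+3(\nu+\tfrac1{10})+12\mu Y\rho+2MB\qquad\text{on }Q_{d_k}.$$

Therefore

$$|\varphi_{k+1}|\le k+\tfrac73+12\mu Y\rho+2MB\le(3+12\mu Y)\rho\qquad\text{on }Q_{d_k}. \tag{5.3}$$

Outside $Q_{d_k}$ we have $|\varphi_{k+1}|\le M\le\rho$. Hence $Y\le3+12\mu Y$, and so $Y\le4$.

On $Q_{d_k+h}$ we have $\rho\le2K$, and thus $\mu Y\rho\le\frac1{25}$. On this set $|w_{k+1}|\le\frac1{10}$, and (5.3) gives $|\varphi_{k+1}|\le k+3$. Lemma 5.1, applied with $d=d_k+h$, completes the induction. □

## 6 Lower Bounds for the Number of Iterations

**Theorem 6.1** *Assume (A1)–(A3). Every successful SQP sequence that satisfies one of (C1)–(C3) obeys*

$$K\ge c\Big(\frac N{\log M}+\sqrt N\Big).$$

*In case (C2) it also obeys $K\ge cN/|\log\varepsilon|$.*

**Proof:** Since $\varphi_0$ violates (2.1), we have $K\ge1$. Since $N\le1/\varepsilon$, we may assume $K\le1/\varepsilon$.

If $v_K$ were solid on $Q_{\delta/10}$, then

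$$\|\varphi_K-\varphi^\delta\|_2^2\ge\big(\tfrac53\big)^2\,\big|\{(x,t)\in Q:\delta/10<x_1<\delta t\}\big|=\tfrac98\delta,$$

contrary to (2.1). Hence Lemma 5.2 gives $K\log M>c_1N$. By Lemma 4.2 and (A3), $\log M\le C(K+\sqrt N)$. So $K(K+\sqrt N)\ge cN$, which implies $K\ge c\sqrt N$.

In case (C2), Lemma 4.1 gives $\log M\le C|\log\varepsilon|$. □

The defect of $v_k$ in (1.2) is $r_k/\varepsilon$, and all other constraints hold exactly. Any method that controls this defect in $L^2$, even very loosely, falls under (C2).

**Corollary 6.2** *Assume (A1)–(A3) and $F=[-1,1]$. A successful SQP sequence has $K\ge cN/|\log\varepsilon|$ if $\|r_k\|_2\le1$ for all $k$. This condition holds if step $k$ does not increase the penalty function $J+\varrho_k\|r/\varepsilon\|_2$, where the $\varrho_k>0$ are nondecreasing and $\varrho_0\ge\varepsilon J(v_0)$.*

**Proof:** Test $P\varphi_k+\varphi_k^3=\varphi_k+w_k+r_k$ with $\varphi_k^3$. By the first part of Lemma 3.2,

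$$\|\varphi_k\|_6^6\le C+C(1+\|\varphi_k\|_2)\|\varphi_k\|_6^3 .$$

Thus $\|\varphi_k\|_6\le C$, and (C2) holds. For the second assertion, $J\ge0$ implies that $J(v_k)/\varrho_k+\|r_k\|_2/\varepsilon$ is nonincreasing in $k$. Its initial value is at most $1/\varepsilon$. □

These bounds do not depend on the weights in $J$, and they fail for methods that solve the nonlinear state equation. Indeed, in Lemma 2.2(b) the point $v_*$ does not depend on the weights. Fix $\varepsilon$ and take one projected gradient step of length $1/\gamma$ from $f_0$ for the reduced objective. By (2.2), the new control tends to $f_*$ in $L^2$ as $(\alpha+\beta)/\gamma\to0$. If this ratio is small enough, depending on $\varepsilon$, the state after that single step satisfies (2.1).

## 7 Sharpness of the Estimate

**Theorem 7.1** *Assume (A1)–(A3). For every $\bar M\ge2$ there is a successful SQP sequence that satisfies (C3), has $\sigma_k=1$ for all $k$, and obeys*

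$$M\le\bar M,\qquad K\le C\Big(\frac N{\log\bar M}+\sqrt N\Big).$$

The construction excites a slightly unstable mode of the linearized equation. The tail of this mode carries the interface over many widths in one step. The large values left behind are removed at the end.

We call $z\to\varphi$ an *admissible step* if $\varphi\in W^{2,1}_6$ satisfies its conditions in (1.3) and

$$-\varepsilon^{-10}\le W(z,\varphi)\le\tfrac13 .$$

**Lemma 7.2** *Let $z\in L^\infty(Q)$. Let $\varphi^-\le\varphi^+$ be Lipschitz functions that equal $\varphi_0$ at $t=0$. Suppose that $W(z,\varphi^-)\le\frac13$ and $W(z,\varphi^+)\ge-\varepsilon^{-10}$ in the weak sense with Neumann conditions. Then there is an admissible step $z\to\varphi$ with $\varphi^-\le\varphi\le\varphi^+$.*

**Proof:** Let $b_\eta$ equal $\frac13$ on $(-\infty,0]$ and $-\varepsilon^{-10}$ on $[\eta,\infty)$, with linear interpolation in between. By comparison, the solution of $W(z,\varphi_\eta)=b_\eta(\varphi_\eta-\varphi^-)$ with (1.3) satisfies

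$$\varphi^-\le\varphi_\eta\le\varphi^++\eta e^{t/\varepsilon^2}.$$

The functions $\varphi_\eta$ are bounded in $W^{2,1}_6$. Take a weak limit as $\eta\to0$. □

To build barriers, let $m$ be an integer such that $\Lambda=N/m$ lies in $[1,\sqrt N]$. Then $m\ge10$. For $0\le j\le m$ put

$$\lambda=\sqrt2\,\varepsilon^2\Lambda,\quad G=e^{\sqrt2\Lambda t},\quad s_j=G^je^{-\sqrt2\,\vartheta(x_1)/\varepsilon},\quad q_j=\frac{s_j-1}{s_j+1}=q\Big(\frac{\vartheta(x_1)}\varepsilon-j\Lambda t\Big).$$

We have $j\lambda\le\varepsilon$ and $\varepsilon^2\le\lambda\le\varepsilon^{3/2}$. For $|x_1|\le\frac12$,

$$\varepsilon\partial_1q_j=-(1-q_j^2)/\sqrt2,\qquad Pq_j=(1-q_j^2)(q_j+j\lambda/2). \tag{7.1}$$

For $|x_1|\ge\frac12$, the function $1-q_j^2$ and the derivatives of $q_j$ are $O(e^{-c/\varepsilon})$, whereas $G\le e^{1/\sqrt\varepsilon}$. The use of (7.1) in that region therefore causes only exponentially small errors, which we absorb into $o(1)$.

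For $10\le j\le m$ choose $p\in[1-2\lambda,1]$ and $\theta,b>0$, depending on $j$, such that

$$3\theta^2=2p^2+p,\qquad6\theta b=pj\lambda,\qquad1-p=\lambda+3b^2. \tag{7.2}$$

The first two equations give $p\le\theta\le1$ and $3b^2\le\lambda$, so the third can be solved by the intermediate value theorem. Since $b=(1+o(1))j\lambda/6$ and $j\ge10$, we have $b-(1-\theta)\ge\lambda/2$. Define

$$\Phi_j=q_j+\min\{1,\Lambda t\}\big((\theta-1)q_j+b\big),\qquad L_j=P+3\Phi_j^2-1,$$

$$a=\tfrac14(G-G^{-1}),\qquad\Psi_j=a(1-q_j^2)^p,\qquad S_j=G(1+q_{j-1}).$$

Then $E(\Phi_j)=o(1)$ and $q_j\le\Phi_j\le q_j+C\varepsilon$. For $\Lambda t\ge1$ we also have $\Phi_j\ge q_j+\lambda/2$.

By (7.1),

$$P\big[G(1-q_j^2)^p\big]=\big(\lambda+p-pj\lambda q_j-(2p^2+p)q_j^2\big)\,G(1-q_j^2)^p .$$

Hence (7.2) makes $G(1-q_j^2)^p$ a null solution of $L_j$ for $\Lambda t\ge1$. For $\Lambda t\le1$ the factor $G$ is bounded and the defect is $O(\varepsilon)$. The term with $G^{-1}$ has defect $O(\varepsilon)$ at all times. Using also $1-q_j^2\ge e^{-C/\varepsilon}$ and $1-p\le2\varepsilon^{3/2}$, we conclude that

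$$L_j\Psi_j=o(1),\qquad\Psi_j=(1+o(1))\,a(1-q_j^2). \tag{7.3}$$

Furthermore, $S_j\le2\min\{s_j,G\}$, and $S_j,\Psi_j\le S_{j+1}$ for $j<m$. From (7.1) we get $|\varepsilon\nabla S_j|+|PS_j|\le CS_j$ and $PS_j\ge-2S_j-o(1)$. Since $1-q_j^2\le4/s_j$, it follows that

$$(P+3q_j^2-1)S_j\ge-25. \tag{7.4}$$

Finally, let $D=32\varepsilon^{-3}$ and $H(s)=s\,\eta(s/D)$. Here $\eta$ is a fixed smooth nondecreasing function with $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,\infty)$.

**Lemma 7.3** *Let $0<\omega\le4$. Suppose that $|z|\le2+\frac43\omega S_j$, and that $z\ge q_j$ wherever $\omega S_j\ge2D$. Then*

$$W\big(z,\Phi_j+H(\omega S_j)\big)\ge-C\varepsilon^{-9}.$$

**Proof:** Where $\omega S_j\le2D$, every term is $O(D^3)$. Elsewhere $q_j>0$, $H(\omega S_j)=\omega S_j$, and $i:=z-\Phi_j\le\frac32\omega S_j$. By (3.1), the left side then equals

$$E(\Phi_j)+\omega(P+3q_j^2-1)S_j-i^2(3\Phi_j+2i)+3(z^2-q_j^2)\,\omega S_j .$$

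If $i\ge0$, the last term is at least $4\Phi_ji^2+2i^3$, which dominates the third term. If $i<0$, then $i=O(\varepsilon)$ and the last term is nonnegative. Now apply (7.4). □

We say that $z$ is *of type $(j,\omega)$* if $\Phi_j\le z\le\Phi_j+H(\omega S_j)$. For $\omega\le4$, such a function equals $\Phi_j$ where $s_j\le D/8$, and it satisfies $z\ge\Phi_j>0$ elsewhere. In particular,

$$z^2\ge\Phi_j^2,\qquad W(z,\Phi_j)\le E(\Phi_j)=o(1). \tag{7.5}$$

**Lemma 7.4** *Let $10\le j<m$. Two admissible steps lead from any function of type $(j,4)$ to one of type $(j+1,4)$. The functions involved are bounded in modulus by $2+8G$.*

**Proof:** (i) *The first step.* Let $z$ be of type $(j,4)$. By Lemma 7.3, (7.3) and (7.5), the function $\Phi_j+H(3S_j)+\Psi_j$ is an upper barrier in the sense of Lemma 7.2.

For the lower barrier, (7.1) and $a'\ge0$ give

$$L_j[a(1+q_j)]\ge a(1+q_j)\big[(1+q_j)(2q_j-1)-C\varepsilon\big]-o(1)\ge-C_1\Psi_j-o(1).$$

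The second inequality holds because the bracket is positive for $q_j\ge\frac34$. Therefore

$$Z=(1-C_1\varepsilon t)\Psi_j-\varepsilon^3a(1+q_j)=a(1+q_j)\big[(1+o(1))(1-q_j)-\varepsilon^3\big] \tag{7.6}$$

satisfies $L_jZ\le o(1)$. Where $Z>0$ we have $s_j<4\varepsilon^{-3}=D/8$, and thus $z=\Phi_j$. Kato's inequality and (7.5) give $W(z,\Phi_j+Z_+)\le o(1)$. Lemma 7.2 provides an admissible step $z\to z'$ with

$$\Phi_j+Z_+\le z'\le\Phi_j+H(3S_j)+\Psi_j .$$

In particular, $|z'|\le2+4S_{j+1}$.

(ii) *An upper barrier for the second step.* Consider a point with $4S_{j+1}\ge2D$. There $G\ge D/4$, so $\Lambda t\ge1$. If $1-q_j\le\lambda/2$, then $z'\ge\Phi_j\ge1$. Otherwise (7.6) gives

$$Z\ge\tfrac1{10}S_{j+1}(1-q_j)\ge1-q_j,$$

and again $z'\ge1$. By Lemma 7.3, $\Phi_{j+1}+H(4S_{j+1})$ is an upper barrier for the step from $z'$.

(iii) *A lower barrier for the second step.* Write $s=s_{j+1}$. A direct computation gives

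$$\tilde z:=q_j+a(1-q_j^2)=(s-1)\,\frac{1+s/G^2}{(1+s/G)^2}.$$

The fraction lies between $1/(1+s)$ and $1$, by the Cauchy–Schwarz inequality and $G\ge1$.

If $s\le1$, then $S_{j+1}\le2$, and so $z'=\tilde z+o(1)$. Also $s-1\le\tilde z\le q_{j+1}\le0$, which gives $|\tilde z-q_{j+1}|\le\frac14$. By (3.1),

$$W(z',\Phi_{j+1})\le\tfrac3{16}+o(1).$$

If $s>1$, then $\tilde z>0$ and $\Phi_{j+1}>0$. We claim that $z'\ge-o(1)$. This is clear if $q_j\ge0$. If $q_j<0$, then (7.6) and $\tilde z>0$ give $Z\ge(1-o(1))|q_j|$, which proves the claim. Thus $2z'+\Phi_{j+1}$ can be negative only where both terms are $o(1)$. By (3.1), $W(z',\Phi_{j+1})\le o(1)$.

So $\Phi_{j+1}$ is a lower barrier, and Lemma 7.2 completes the proof. □

**Proof of Theorem 7.1:** It suffices to find a chain of admissible steps of the stated length that starts at $\varphi_0$, has sup norms less than $\bar M$, and ends at

$$q\big((\vartheta(x_1)-\delta t)/\varepsilon\big)+O(\varepsilon).$$

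Indeed, approximate each $W(\varphi_{k-1},\varphi_k)$ in $L^6$ by a smooth function $w_k$ with values in $[-\varepsilon^{-10},\frac13]$ that equals $w_0$ near $t=0$ and near $\partial\Omega$. Recompute the $\varphi_k$, set $u_k=w_k/(2\varepsilon)$, and define $f_k$ by (1.1). The finitely many $\varphi_k$ depend continuously in $L^\infty$ on these data. A close approximation is therefore the required SQP sequence.

The functions $q((\vartheta(x_1)-Vt)/\varepsilon)$, $0\le V\le\delta$, satisfy $E=O(\varepsilon)$. By (3.1), an increase of $V$ by at most $\varepsilon/4$ is an admissible step. This gives a chain of length $O(N)$ bounded by $1$. It settles the case $\bar M\le M_0$ for any fixed $M_0$.

For large $\bar M$, put $\Lambda_0=\min\{\frac12\log\bar M,\sqrt N\}$ and choose $m$ such that $\Lambda_0/2\le\Lambda\le\Lambda_0$. The chain consists of three parts.

1. With $O(\Lambda)$ of the small steps just described we reach $q_{10}$. One more step leads to $\Phi_{10}$.
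2. By Lemma 7.4, at most $2m$ further steps lead to a function of type $(m,4)$.
3. By (7.5) and Lemmas 7.2 and 7.3, one step leads from type $(m,\omega)$ to type $(m,\frac34\omega)$. After $O(\Lambda)$ such steps we have $\omega S_m\le D$, and the iterate equals $\Phi_m$.

The total length is $O(N/\Lambda+\Lambda)$. All functions in the chain are bounded by $2+8e^{\sqrt2\Lambda}<\bar M$. □

## 8 Appendix

We prove Lemma 3.2 from two standard facts about the Neumann Laplacian on a bounded smooth domain.

First, the solution of $U_t-\Delta U=g$, $U(0)=0$, satisfies $\|U_t\|_p\le C\|g\|_p$ for $p=2,6$, see [10, Chapter IV]. By interpolation this also holds for $p=3$. Rescaling time shows that the same constant works for $\partial_t-\kappa\Delta$ with $\kappa\le1$.

Second, the heat kernel $\mathcal G$ obeys [12, Chapter 6]

$$|\mathcal G(s,x,x')|+s\,|\partial_s\mathcal G(s,x,x')|\le Cs^{-n/2}e^{-c|x-x'|^2/s},\qquad0<s\le1. \tag{8.1}$$

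**Proof of Lemma 3.2:** We drop the index $k$ and write $T(s)=e^{\kappa s\Delta}$. Every iterate satisfies (1.1), (1.3) and $|f|\le1$. Thus

$$|u|\le2+\tfrac\ell2|I|,\qquad I(t)=\int_0^tT(s)\varphi_t(t-s)\,ds .$$

(i) *The $L^p$ estimate.* We have $I=U_t$, where $U_t-\kappa\Delta U=\varphi-\varphi_0$ and $U(0)=0$. This proves the first assertion.

(ii) *Short time lags.* By (3.3) and $K\le1/\varepsilon$, we have $|r|\le12M^3/\varepsilon$. The equation $P\varphi=\varphi-\varphi^3+w+r$, part (i) and $|\Delta\varphi_0|\le C\varepsilon^{-2}$ then give

$$\|\varphi_t\|_6\le C(M/\varepsilon)^3 .$$

By (8.1), the operators $T(s)$ and $sT'(s)$ map $L^6(\Omega)$ to $L^\infty(\Omega)$ with norm at most $C(\kappa s)^{-1/4}$. Put $s_0=\min\{t,(\varepsilon/M)^6\}$. By Hölder's inequality and $\ell\le\kappa$, the lags $s\le s_0$ contribute to $\ell|I|$ at most

$$C\ell\kappa^{-1/4}s_0^{7/12}\|\varphi_t\|_6\le C .$$

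(iii) *Long time lags.* If $s_0<t$, the rest of $I(t)$ equals

$$T(s_0)\varphi(t-s_0)-T(t)\varphi_0+\int_{s_0}^tT'(s)\varphi(t-s)\,ds .$$

The middle term is bounded by $1$. For $\kappa s\le\varepsilon^2$, estimate (8.1) and $|\varphi(x',t')|\le\varphi^\sharp(x)e^{|x-x'|/\varepsilon}$ give

$$|T(s)\varphi(t')|+s\,|T'(s)\varphi(t')|\le C\varphi^\sharp .$$

Hence the first term and the integral over $s\le\varepsilon^2/\kappa$ are bounded by $C\log(M/\varepsilon)\,\varphi^\sharp$. In case (C1) nothing else remains. In case (C2) the remaining integral is at most

$$C\int_{\varepsilon^2/\kappa}^ts^{-1}(\kappa s)^{-1/4}\|\varphi(t-s)\|_{L^6(\Omega)}\,ds\le C\kappa^{1/6}\varepsilon^{-5/6}\|\varphi\|_6\le C\varepsilon^{-41/42}.$$

Multiplication by $2\varepsilon$ gives the assertion. □
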